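\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\mm}{\mathfrak m}
\newcommand{\na}{\nabla}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Swarm gradient dynamics for global optimization:\\ sharp thresholds for finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
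\maketitle

\begin{abstract}
Bolte, Miclo and Villeneuve proposed a global optimization algorithm in which the noise of each particle depends on a kernel estimate of the density of the swarm. They conjectured that it converges if the inverse temperature $\beta$, the bandwidth $h$ and the population size $N$ are suitably tuned. We prove this for power-like penalizations of exponent $m\in(0,1)$, $m>1-2/d$, and for every smooth objective on a flat torus of any dimension $d$. We also determine the possible tunings. If $\beta h^{2-d(1-m)}\to0$ and $Nh^d\beta^{-1/(1-m)}\to\infty$, the swarm minimizes every objective if and only if $\int^\infty\beta_t^{-m/(1-m)}dt=\infty$. The conditions on $h$ and $N$ are optimal up to logarithmic factors: beyond either of them, the swarm can freeze in a local well. The main tool is a Harnack inequality satisfied by the empirical measure at all scales.
\end{abstract}

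\tableofcontents

\section{Introduction}

Simulated annealing finds the global minimum of a non-convex function, but in general its inverse temperature can only grow logarithmically in time \cite{hajek,hks}. The swarm gradient dynamics of Bolte, Miclo and Villeneuve \cite{bmv} use interactions between particles to lift this restriction. Their convergence theory concerns densities, that is, infinite populations. The purpose of this paper is to determine when an actual swarm solves the problem
\begin{equation}\min_{\TT^d}U,\tag{$\mathcal P$}\end{equation}
where $U$ is a smooth function on $\TT^d=(\R/\ZZ)^d$.

\paragraph{From densities to particles}
Set $\U[\mu]=\int U\,d\mu$. For $m\in(0,1)$, consider the power-like penalization $\varphi_m(r)=(r^m-1-m(r-1))/(m(m-1))$. The Monge-Kantorovich gradient flow of $\beta\,\U[\rho]+\int\varphi_m(\rho)$ is the fast diffusion equation
\[
\pa_t\rho=\beta\dive(\rho\na U)+\Delta(\alpha(\rho)\rho),\qquad \alpha(r)=r^{m-1}/m.
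\]
In the last section of \cite{bmv}, the density is replaced by a kernel estimate. This gives the particle system\footnote{The factor $2$ matches the equation above. Any other positive constant leads to the same results.}
\begin{equation}\label{swarm}
dX_i=-\beta\na U(X_i)\,dt+\sqrt{2\alpha\big(K_h*\mu_t(X_i)\big)}\,dW_i,\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)}.
\end{equation}
It is conjectured there that one can let $\beta\to\infty$, $h\to0$ and $N\to\infty$ along a single run, new particles being created by duplication, so that $\mu_t$ concentrates on the global minimizers.

\paragraph{Three thresholds}
We show that the outcome is decided by the quantities
\begin{equation}\label{AB}
\A=\frac{\beta}{(Nh^d)^{1-m}},\qquad \B=\beta h^{\varkappa},\qquad \int^\infty\beta_t^{-m/(1-m)}\,dt,\qquad\text{where }\varkappa=2-d(1-m).
\end{equation}
They have the following meanings.
\begin{itemize}
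\item[(a)] An isolated particle has a temperature of order $1/\A$, and no particle is hotter.
\item[(b)] A swarm packed in a ball of radius comparable to $h$ has a temperature of order $h^2/\B$. At the bottom of a well, leaving this ball costs an energy of order $h^2$.
\item[(c)] When $\A$ and $\B$ are small, mass leaves the local wells at a rate of order $\beta^{-m/(1-m)}$. The exponent depends neither on the dimension nor on the barriers.
\end{itemize}
If $\A,\B\to0$ and the integral diverges, then $\U[\mu_t]\to\min U$ (Theorem~\ref{t:conv}). No assumption is made on the critical points of $U$ or on the initial configuration. If the integral converges, or if $\A$ or $\B$ is much larger than $\log(t\beta_t)$, any non-degenerate local minimum can trap the swarm forever (Theorem~\ref{t:freeze}). For power schedules, the fastest cooling is therefore $\beta_t=t^{(1-m)/m}$, the critical population is $\beta^{2/((1-m)\varkappa)}$, and the restriction $m>1-2/d$ is necessary.

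\paragraph{The mechanism of convergence: a Harnack inequality}
The system \eqref{swarm} is not a gradient flow, and its invariant law is not explicit. It has to be followed over long times, with parameters for which the density estimate is barely consistent. We therefore do not compare it with one solution of the mean-field equation.

Instead, we multiply the empirical measure by a factor of order $\beta^{1/(1-m)}$, so that the thin population outside the wells has a density of order one. An occupied well then carries an infinite mass in the limit. The difficulty is to prove that such a mass emits particles, which by (b) can be false. We do so by an induction on scales. It starts at the scale $\beta^{-1/\varkappa}$, where the whole swarm counts as a unit mass, and the condition $\B\to0$ says exactly that the kernel resolves this scale. The result is a Harnack inequality for the empirical measure (Theorem~\ref{t:harnack}). An entropy which ignores the bottom of the wells then turns emission into a net flux toward low values of $U$.

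\paragraph{Related works}
In \cite{bmv}, convergence is proved for the mean-field equation on the circle, with $m<1/2$, $\beta_t$ proportional to $t^{(1-2m)/(6-3m)}$, and $\varphi_m$ replaced by a quadratic function above $1$. Here we keep the pure power $\varphi_m$. Le and Miclo \cite{lm} treat the mean-field dynamics on finite sets. Aubert \cite{aubert} adds a control to the drift, and records the higher-dimensional case of \cite{bmv} as open. We know of no earlier published result on global minimization by \eqref{swarm} under polynomial cooling.

Kernel approximations of density-dependent diffusions go back to Oelschl\"ager \cite{oel} and to Jourdain and M\'el\'eard \cite{jm}. Other particle models for fast diffusion are studied in \cite{hjv,cesw}. Kim and Park \cite{kp} reach the regime $Nh^d\to\infty$ for the porous medium equation, on bounded time intervals and with the interaction in the drift. Belomestny and Morozova \cite{bm} obtain bounds uniform in time for a density-dependent drift with radial confinement. These works do not address annealing in a landscape with several wells.

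Several of our tools come from the theory of fast diffusion. We use the local mass estimate of Herrero and Pierre \cite{hp} and the expansion of positivity of Chen and DiBenedetto, see \cite{dgv}. The picture of infinite masses that radiate is due to Chasseigne and V\'azquez \cite{cv}, and the role of the exponent $1-2/d$ for point masses to Brezis and Friedman \cite{bf}. The comparison of two scales through a Green function follows an idea of Varadhan \cite{var}.

\section{Presentation of the problem}

\subsection{The algorithm}

We write $\mu(f)=\int f\,d\mu$, and $J_r=r^{-d}J(\cdot/r)$ for a kernel $J$. Objects on $\TT^d$ are identified with their periodic lifts when convenient. The open ball of center $x$ and radius $r$ is $B_r(x)$, and $B_r=B_r(0)$.

\medskip\noindent
{\bf Assumption (A).} The function $U$ is $C^\infty$ and not constant, and $m\in(0,1)$. The kernel $K$ is a smooth even probability density supported in $[-1/4,1/4]^d$, with $K(0)>0$.

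\medskip
This assumption is in force throughout. In \eqref{swarm}, $h\in(0,1]$ and the $W_i$ are independent Brownian motions. Since $K_h*\mu_t(X_i)\ge K(0)/(Nh^d)$, the system is a smooth elliptic diffusion on $(\TT^d)^N$. It is well posed and has a positive transition density.

A \emph{schedule} is a deterministic sequence $(\beta_k,h_k,N_k)_{k\ge1}$ with $\beta_k\to\infty$ and $N_k$ nondecreasing. The algorithm starts at time $1$ from any configuration. During the stage $[k,k+1)$ it follows \eqref{swarm} with parameters $(\beta_k,h_k,N_k)$. At time $k+1$, new particles are added one by one until there are $N_{k+1}$. Each is a copy of a particle chosen uniformly among those already present. With the notation \eqref{AB}, our condition for convergence is:

\medskip\noindent
{\bf Assumption (B).} $\A_k\to0$ and $\B_k\to0$.

\medskip
Since $\beta_k\to\infty$ and $h_k\le1$, it forces $\varkappa>0$, that is $m>1-2/d$.

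\subsection{Natural units and pressure}

Fix $(\beta,h,N)$, use the time $s=\beta t$, and set
\[
p=\frac1{1-m},\qquad \M=(m\beta)^p,\qquad w=\frac\M N,\qquad n=\frac{h^d}w,\qquad \nu_s=w\sum_i\delta_{X_i},\qquad \rho=K_h*\nu_s .
\]
Then $n=(m\A)^{-p}$ and $\M h^{2p-d}=(m\B)^p$. The system becomes
\begin{equation}\label{sde}
dX_i=b(s,X_i)\,ds+\sqrt{2\rho(X_i)^{m-1}}\,dW_i,
\end{equation}
with $b=-\na U$. We call $\pi_s=\rho^{m-1}\nu_s$ the \emph{pressure}. It\^o's formula reads
\begin{equation}\label{ito}
d\nu_s(\phi)=\big[\nu_s(\pa_s\phi+b\cdot\na\phi)+\pi_s(\Delta\phi)\big]ds+dM_s,\qquad d\langle M\rangle_s=2w\,\pi_s(|\na\phi|^2)\,ds.
\end{equation}
Choose $c_0\in(0,1/4)$ with $K\ge K(0)/2$ on $[-c_0,c_0]^d$. The cubes of a grid of mesh $c_0h$ in $\R^d$ are called \emph{cells}.

\begin{lem}[Bounds for the pressure]\label{l:pressure}
Let $\lambda=\rho^{-1}\nu$. For every configuration and every cell $Q$,
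\[
\rho\ge c\,h^{-d}\nu(Q)\ \text{ on }Q,\qquad \lambda(Q)\le Ch^d,\qquad \pi(Q)\le Ch^d\big(h^{-d}\nu(Q)\big)^m.
\]
If $g\ge0$ is supported in a ball of radius $R$, then $\pi(g^m)\le C_R\,\nu(g)^m$. The constants do not depend on $\beta$, $N$ or $h\le1$.
\end{lem}

\begin{proof}
The first bound follows from the choice of $c_0$ and implies the second. The last two follow from H\"older's inequality, $\pi(g^m)\le\nu(g)^m\lambda(\{g>0\})^{1-m}$.
\end{proof}

\subsection{Moving frames}

Let $j\ge0$ and $s_0$ be integers, $\ell=2^{-j}$ and $x_0\in\ell\ZZ^d\cap[0,1)^d$. Let $\bar x$ solve $\bar x'=-\na U(\bar x)$ with $\bar x(s_0)=x_0$. In the \emph{frame} $(j,s_0,x_0)$, time is counted from $s_0$, the lifted particles have positions $(X_i-\bar x)/\ell$, and their mass is $\ell^{2p-d}w$. The density $\rho$ is then multiplied by $\ell^{2p}$. Hence \eqref{sde} still holds, with $h/\ell$ in place of $h$, with $\ell^{-2p}n$ in place of $n$, and with the drift
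\[
b(s,x)=-\ell^{-1}\big(\na U(\bar x(s_0+s)+\ell x)-\na U(\bar x(s_0+s))\big).
\]
These drifts form a bounded family in $C^k_{\rm loc}(\R\times\R^d)$ for each $k$, and they satisfy
\begin{equation}\label{drift}
b(s,0)=0,\qquad|\na b|\le\Lambda:=\|\na^2U\|_\infty .
\end{equation}
Within a frame, the letters $\nu,\pi,\rho,h,w,n$ denote the transformed objects, and $\Phi_s$ is the flow of $b$ from time $0$ to time $s$. Lemma~\ref{l:pressure} remains valid as long as the new bandwidth is at most $1$. So does \eqref{ito}, if the support of $\phi$ never contains two lifts of the same point. After a translation we assume $\na U(0)=0$, so that the frame $(0,0,0)$ is the identity.

\section{A Harnack inequality for the swarm}

\subsection{Main theorem}

A \emph{cold sequence} is a sequence of systems \eqref{sde}, each with constant parameters, along which $\beta\to\infty$, $\A\to0$ and $\B\to0$. Each system starts from an arbitrary configuration at a time $s\le-\sqrt\beta$ and runs forever. We omit the index of the sequence. Limits, and the word ``eventually'', refer to this index. In this section $m>1-2/d$, or equivalently $2p>d$.

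For $j\ge0$ and $x\in\R^d$, define the normalized mass
\[
\mm_j(s,x)=2^{-j(2p-d)}\,\nu_s\big(B_{2^{-j}}(x)\big).
\]
Call $j$ \emph{admissible} if $2^{-j(2p-d)}\M\ge1$. For the other values of $j$ one always has $\mm_j<2^d$. Uniformly over admissible $j$,
\begin{equation}\label{adm}
j\le C\log\beta,\qquad (2^jh)^{2p-d}\le\M h^{2p-d}\to0 .
\end{equation}

\begin{theorem}[A Harnack inequality at all scales]\label{t:harnack}
Let $L=6e^{4\Lambda}$. There are constants $\Theta\ge2^d$ and $\theta\in(0,1]$, depending only on $U,K,m$, with the following property. For every $S>0$ and every cold sequence, with probability tending to one, the implication
\begin{equation}\tag{H$_j$}
\mm_j(s,x)\ge\Theta\ \Longrightarrow\ \mm_j(s,x')\ge\theta\qquad\text{for all }|s|\le S+j,\quad |x-x'|\le L2^{-j}
\end{equation}
holds simultaneously for all admissible $j$.
\end{theorem}

The proof is by compactness. We first study the limit equation, and then show that it describes the swarm wherever the mass stays finite.

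\subsection{Some estimates for the limit equation}

Let $b$ be smooth on $\R\times\R^d$, and consider
\begin{equation}\label{fde}
\pa_su=\Delta u^m-\dive(bu).
\end{equation}
Given smooth positive compatible data, this equation has a classical positive solution on a torus, or on a ball with Dirichlet conditions. Indeed the maximum principle confines $u$ to a compact subset of $(0,\infty)$ on bounded time intervals, so the uniformly parabolic theory applies \cite[Chapter V]{lsu}.

We say that $v$ is a \emph{regular solution} on an open set if, near each point, it is the a.e.\ limit of classical positive solutions $u$ that are bounded in $L^{1+m}$. Locally, one then has $u\to v$ in $L^1$ and $u^m\to v^m$ in $L^2$. Multiplying \eqref{fde} by $\phi^2u^m$, with $\phi$ a cutoff, gives $\iint\phi^2|\na u^m|^2\le C\iint(u^{1+m}+u^{2m})$. So $\na u^m\rightharpoonup\na v^m$ in $L^2_{\rm loc}$ as well.

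\begin{lem}[Weak solutions are regular]\label{l:regular}
Let $v\ge0$ solve \eqref{fde} in the sense of distributions. If $v$ is locally in $L^{1+m}\cap L^\infty_sL^1_x$, then it is a regular solution.
\end{lem}

\begin{proof}
We work in a small cylinder $(-\tau,\tau)\times B_\varrho$ around the given point, taken as the origin. The mass-preserving dilation $x\mapsto e^{ks}x$ replaces $b$ by $e^{ks}b(s,e^{-ks}x)+kx$. It also multiplies the diffusion term by a function of $s$, which a time change removes. Taking $k$ large and then $\tau$ small, we may thus assume that $b$ points outward on $\pa B_\varrho$.

Mollify in space and time at scale $\eps$, and set $y_\eps=(v^m)_\eps+\eps$. Then $\pa_sv_\eps=\Delta y_\eps-\dive(bv_\eps+r_\eps)$ with $|r_\eps|\le C\eps v_\eps$. Since $v_\eps\le C\eps^{-d}$, we have $\iint|r_\eps|^2\le C\eps^{\varkappa}\iint v_\eps^{1+m}\to0$.

Let $u$ be a classical positive solution with $u^m=y_\eps$ on the lateral boundary and $\|(u-v_\eps)(-\tau)\|_2\le\eps$. Solve $-\Delta z=u-v_\eps$ with $z=0$ on $\pa B_\varrho$. Then
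\[
\frac12\frac d{ds}\int|\na z|^2+\int(u-v_\eps)(u^m-y_\eps)=-\int\Delta z\;b\cdot\na z-\int r_\eps\cdot\na z .
\]
By integration by parts, the first term on the right is at most
\[
C\int|\na z|^2-\frac1{2\varrho}\int_{\pa B_\varrho}(b\cdot x)|\na z|^2\le C\int|\na z|^2 .
\]
Gronwall's lemma gives $\iint e^{-Cs}(u-v_\eps)(u^m-y_\eps)\le o(1)$. Now $v_\eps\to v$ in $L^{1+m}$ and $y_\eps\to v^m$ in $L^{1+1/m}$. Hence $u$ is bounded in $L^{1+m}$ and $\iint(u-v)(u^m-v^m)\to0$. A subsequence converges a.e.\ to $v$.
\end{proof}

A measurable function $v$ with values in $[0,\infty]$ is called a \emph{supersolution} if, with $y=v^m$, one has $\na\min(y,k)\in L^2_{\rm loc}$ for all $k$ and, in the sense of distributions,
\begin{gather}
\pa_s(u-v)_+\le\Delta(u^m-v^m)_+-\dive\big(b(u-v)_+\big),\label{kato}\\
(\pa_s+b\cdot\na)\Psi_g(y)+|g'(y)||\na y|^2+\dive\big(g(y)\na y\big)\le g(y)\,v\dive b.\label{entropy}
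\end{gather}
Here $u$ is any local classical positive solution. The function $g$ is any nonincreasing, Lipschitz, piecewise $C^1$ function on $\R_+$ with bounded support, and $\Psi_g(y)=\int_y^\infty g(r)\,d(r^{1/m})$. We use the convention $0\cdot\infty=0$.

For a classical solution $v$, \eqref{kato} is Kato's inequality and \eqref{entropy} is an equality, by the chain rule. Both pass to regular solutions. For the quadratic term, use the weak lower semicontinuity of the $L^2$ norm of $\na\int_0^y|g'|^{1/2}$. These conditions are local, and all their terms vanish where $v$ is large enough.

\begin{lem}[From mass to positivity]\label{l:wh}
Let $R\ge1$ and $\theta\in(0,1]$, and assume \eqref{drift}. Let $v$ be a supersolution in $(-2,2)\times B_{2R}$ with $\int_{B_R}v(s)\ge\theta$ for a.e.\ $s$. Then $v\ge c_*(R,\theta)>0$ a.e.\ in $(-3/2,2)\times B_R$. The constant depends only on $R,\theta,\Lambda,m,d$.
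\end{lem}

\begin{proof}
The argument adapts classical ones \cite{hp,dgv}. We give it because of the drift and of the infinite values.

\emph{Step 1: for a.e.\ $s>-15/8$, one has $v(s)\ge c$ on a subset of $B_{3R/2}$ of measure at least $c$.}
Let $s_0$ be a Lebesgue point of all the $L^1$-valued maps $s\mapsto\min(v(s),k)$, $k\in\mathbb N$. Let $\phi$ be a cutoff between $B_R$ and $B_{3R/2}$. Cut $b$ off outside $B_{2R}$ and solve \eqref{fde} from time $s_0$ on the torus of side $8R$. We can choose the smooth positive datum with mass at most $1$ and with $\int\phi\min(u,v)(s_0)\ge\theta/2$. By \eqref{kato},
\[
\frac d{ds}\int\phi\min(u,v)\ge-C\int(u^m+u)\ge-C .
\]
So $\int\phi\min(u,v)\ge\theta/4$ a.e.\ on $(s_0,s_0+\tau)$, for some fixed $\tau\le1/8$. On the other hand, the Gagliardo-Nirenberg inequality and $\int u\le1$ give
\[
\frac d{ds}\int u^2\le-c\int|\na u^{\frac{1+m}2}|^2+C\int u^2\le-c\Big(\int u^2\Big)^{m+2/d}+C\int u^2+C.
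\]
As $m+2/d>1$, this yields $\|u(s)\|_2\le C$ for $s\ge s_0+\tau/2$. Thus $\theta/4\le Ck+C|\{v(s)>k\}\cap B_{3R/2}|^{1/2}$ for a.e.\ $s\in(s_0+\tau/2,s_0+\tau)$ and all $k>0$. Take $k$ small and let $s_0$ vary.

\emph{Step 2: for every $\eps>0$ there is $k>0$, independent of $v$, such that $|\{y(s)<k\}\cap B_{3R/2}|\le2\eps$ for a.e.\ $s>-7/4$.}
Now let $\phi$ be a radially nonincreasing cutoff between $B_{3R/2}$ and $B_{2R}$. If $f$ vanishes on the set found in Step 1, then $\int\phi^2f^2\le C\int\phi^2|\na f|^2$. This follows by integrating the Poincar\'e inequalities of the balls $\{\phi^2>t\}$. For $k$ small, test \eqref{entropy} against $\phi^2$, with $g(y)=(\frac1{y+\eta}-\frac1{k+\eta})_+$. The functions $\Psi_g$ and $g(y)v$ are bounded uniformly in $\eta$, because $1/m>1$. Apply Young's inequality and the Poincar\'e inequality to $f=\log_+\frac{k+\eta}{y+\eta}$, and let $\eta\to0$. We obtain
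\begin{equation}\label{log}
k^{1/m-1}E_k'\le C-c\int\phi^2\log_+^2(k/y),\qquad E_k(s)=\int\phi^2\psi(y/k).
\end{equation}
Here $\psi(t)$ is proportional to $\int_t^\infty(1/r-1)_+\,d(r^{1/m})$ and $\psi(0)=1$. This function is continuous, strictly decreasing on $[0,1]$, and zero beyond.

Set $Y_k(s)=\int\phi^21_{\{y<k\}}$. Choose $\delta=\delta(\eps)\in(0,1)$ such that the right side of \eqref{log} is at most $-1$ whenever $Y_{\delta k}\ge\eps$. Suppose that $Y_k\le Y$ after some time, with $Y\ge2\eps$. Since
\[
E_k\le(1-\psi(\delta))Y_{\delta k}+\psi(\delta)Y_k,
\]
the function $E_k$ decreases at speed at least $k^{1-1/m}$ while it exceeds $Y'=\frac{1+\psi(\delta)}2Y$. It has no upward jumps, so $E_k\le Y'$ after a delay $Ck^{1/m-1}$. From then on $Y_{\delta'k}\le Y'/\psi(\delta')$. For $\delta'=\delta'(\eps)$ small, this improves the bound $Y$ by a fixed factor. A number of iterations depending only on $\eps$ and the data brings it below $2\eps$. The total delay is at most $1/8$ if the first level $k$ is small enough.

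\emph{Step 3: De Giorgi's iteration.}
Decreasing $k$, we may assume $k^{1/m-1}\le1/8$. Divide $y$ by $k$ and time by $k^{1/m-1}$. This preserves \eqref{entropy}, with a smaller drift. Take cylinders $Z_i$ decreasing geometrically from $(t-1,t)\times B_{3R/2}$ to $(t-1/2,t)\times B_R$, and cutoffs $\phi_i$ equal to $1$ on $Z_{i+1}$ and vanishing on the parabolic boundary of $Z_i$. Set $k_i=(1+2^{-i})/2$ and $a_i=|\{y<k_i\}\cap Z_i|$. For $g=(k_i-y)_+$, the function $\Psi_g$ is comparable to $g^2$. So \eqref{entropy} gives
\[
\operatorname*{ess\,sup}_s\int(\phi_ig)^2+\iint|\na(\phi_ig)|^2\le C4^ia_i .
\]
The parabolic Sobolev inequality yields $\iint(\phi_ig)^2\le C4^ia_i^{1+2/(d+2)}$, hence $a_{i+1}\le C16^ia_i^{1+2/(d+2)}$. The constant does not depend on $k$, and $a_0\le2\eps$. For $\eps$ small, $a_i\to0$, so $y\ge1/2$ in the inner cylinder. It remains to vary $t$ and to undo the scaling.
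\end{proof}

\subsection{Local limits of the swarm}

Fix $S$ and a cold sequence, with all its systems on one probability space. A frame $(j,s_0,x_0)$ is \emph{admissible} if $j$ is admissible and $|s_0|\le S+j+1$. By \eqref{adm}, uniformly over these frames, $h\to0$, $n\to\infty$, and the starting time tends to $-\infty$.

\paragraph{Removing the randomness}
Fix $a\in(0,1)$, a real number $d_0$ and an integer $q\ge d$ such that
\[
a\ge\frac{2m}{1+m},\qquad (d-2)_+<d_0<dam,\qquad q-2\ge aq .
\]
A \emph{bump} on $\R^d$ or on $\R\times\R^d$ is a function $\phi=\zeta^q$, where $\zeta(z)=(1-|z-z_0|^2/\varrho^2)_+$, with $z_0$ and $\varrho<1/2$ rational. Its first and second derivatives are bounded by $C\phi^a$, hence by $C\phi^m$. Any smooth test function can be approximated in $C^2$ by linear combinations of bumps supported near its support.

Let $\eta$ be a smooth radial probability density supported in $B_1$. For $\delta\in(0,1)$, let $G^\delta$ be the radial solution of $-\Delta G^\delta=\delta_0-\eta_\delta$ that vanishes outside $B_\delta$. By Gauss's theorem, $|\na G^\delta(z)|\le C|z|^{1-d}$.

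In each frame, we consider the following countable family of semimartingales, which we call \emph{tests}.
\begin{enumerate}[(1)]
\item $\nu_s(\phi^s)$ for $|s|\le T$, where $T\in\mathbb N$, $\phi$ is a bump on $\R^d$ and $\phi^s=\phi\circ\Phi_s^{-1}$.
\item $\mathcal Q_s=\iint G(x-x')\,\sigma_s(dx)\sigma_s(dx')$, where $\sigma_s=\phi(s,\cdot)\nu_s$ for a bump $\phi$ on $\R\times\R^d$, and $G=G^\delta*J_h$. Here $J$ is either $K$ or $\eta_\eps*\eta_\eps$, and $\delta,\eps\in(0,1/2)$ are rational.
\end{enumerate}
The supports involved never contain two lifts of the same point. A test is \emph{passed} if its martingale part $M$, of total bracket $\langle M\rangle$, satisfies
\begin{equation}\label{pass}
\sup|M|\le n^{-1/4}\big(1+n\langle M\rangle\big).
\end{equation}
The maximal inequality for exponential supermartingales gives
\begin{equation}\label{expo}
\PP\big(\exists s:\ M_s\ge x+x'\langle M\rangle_s\big)\le e^{-2xx'}\qquad(x,x'>0).
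\end{equation}
So \eqref{pass} fails with probability at most $2e^{-2\sqrt n}$. In terms of the original value of $n$, a given test fails in some admissible frame with probability at most
\[
C\sum_{j\ge0}(S+j+1)\,2^{jd}\exp\big(-2\cdot2^{pj}\sqrt n\big)\longrightarrow0 .
\]
Call a realization \emph{good} if each test is eventually passed in all admissible frames. By the Borel-Cantelli lemma, \emph{every cold sequence has a subsequence for which almost all realizations are good}. The rest of this section is deterministic.

\begin{pro}[Local limits]\label{p:limit}
Fix a good realization, and choose an admissible frame for each system. Along a subsequence, the drifts converge in $C^\infty_{\rm loc}$, and there is a closed set $\Sigma\subset\R\times\R^d$ with the following properties.
\begin{enumerate}[(i)]
\item Its sections $\Sigma_s$ are transported by the limit flow. If $x\in\Sigma_s$ and $V$ is a neighborhood of $x$, then $\nu_{s'}(V)\to\infty$, uniformly for $s'$ near $s$.
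\item On the complement $\mathcal O$ of $\Sigma$, the measures $\nu_s\,ds$ and $\pi_s\,ds$ converge vaguely to $v$ and $v^m$, where $v$ is a regular solution of \eqref{fde}. For $\phi\in C_c(\mathcal O)$, the function $s\mapsto\nu_s(\phi(s,\cdot))$ converges uniformly.
\end{enumerate}
\end{pro}

\begin{proof}
\emph{Step 1: the singular set.}
We have $|\Delta\phi^s|+|\na\phi^s|^2\le C(\phi^s)^m$. By \eqref{ito}, Lemma~\ref{l:pressure} and \eqref{pass}, for $|s|,|s'|\le T$,
\begin{equation}\label{equi}
|\nu_s(\phi^s)-\nu_{s'}(\phi^{s'})|\le C\big(|s-s'|+n^{-1/4}\big)\Big(1+\sup_{|t|\le T}\nu_t(\phi^t)^m\Big).
\end{equation}
As $m<1$, it follows that
\begin{equation}\label{hp}
\sup_{|s|\le T}\nu_s(\phi^s)\le2\inf_{|s|\le T}\nu_s(\phi^s)+C,
\end{equation}
where $C$ depends only on $\phi,T,U,K,m$. Extract a subsequence along which the drifts converge and each $\nu_0(\phi)$ converges in $[0,\infty]$. Let $\Sigma_0$ be the complement of the union of the balls $\{\phi>0\}$ for which the limit is finite, and transport it by the limit flow. Then \eqref{hp} gives (i), and shows that the mass is locally bounded in $\mathcal O$, uniformly in time. By Lemma~\ref{l:pressure}, so is the pressure.

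After another extraction, \eqref{equi} gives the uniform convergence in (ii). Moreover $\nu_sds$ and $\pi_sds$ converge on $\mathcal O$ to measures $v$ and $\bar\pi$. The martingales of the tests (1) supported in $\mathcal O$ tend to zero, so that
\begin{equation}\label{weak}
\pa_sv=\Delta\bar\pi-\dive(bv)\quad\text{in }\mathcal O.
\end{equation}
In view of Lemma~\ref{l:regular}, it remains to show that $v\in L^{1+m}_{\rm loc}$ and $\bar\pi=v^m$.

\emph{Step 2: higher integrability.}
Let $\phi=\zeta^q$ be a bump supported in $\mathcal O$. Lebesgue integrals are taken over a slightly larger ball, whose closure lies in $\mathcal O$. Constants may now depend on $\phi$ and on the local bound for the mass. Set
\[
\hat\rho(x)=h^{-d}\nu_s\big(B_{(d+1)h}(x)\big),\qquad\tilde\phi=(\zeta+h)^q,\qquad I(s)=\int\tilde\phi^2\hat\rho^{1+m}\,dx .
\]
Then $\int\hat\rho\,dx\le C$ and $\hat\rho\le Ch^{-d}$. We claim that
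\begin{equation}\label{lower}
I\le C+C\,\pi\big(\phi\,K_h*\sigma\big).
\end{equation}
Let $C'$ be a large constant. The region $\{\zeta\le C'h\}$ contributes at most $Ch^{2q-dm}\le C$ to $I$. If $x$ is outside this region, then $\phi$ is comparable to $\tilde\phi(x)$ on $B_{3(d+1)h}(x)$. On each cell $Q$ meeting $B_{(d+1)h}(x)$, we then have
\[
\phi\,(K_h*\sigma)\,\rho^{m-1}\ge c\,\tilde\phi(x)^2\rho^m\ge c\,\tilde\phi(x)^2\big(h^{-d}\nu(Q)\big)^m .
\]
Also $\hat\rho(x)^{1+m}\le C\sum_Q(h^{-d}\nu(Q))^{1+m}$, where the sum runs over these cells. Integrating in $x$ gives \eqref{lower}.

Next, apply It\^o's formula to a test of type (2). Since $G$ is even, the drift of $\mathcal Q$ is
\begin{multline*}
2\pi\big(\phi\,\Delta G*\sigma\big)
+2\nu\big((\pa_s\phi+b\cdot\na\phi)\,G*\sigma\big)+\iint(b(x)-b(x'))\cdot\na G(x-x')\,\sigma(dx)\sigma(dx')\\
+2\pi\big(\Delta\phi\;G*\sigma+2\na\phi\cdot\na G*\sigma\big)+2w\,\pi\big(G(0)|\na\phi|^2-\Delta G(0)\phi^2\big),
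\end{multline*}
and $d\langle M\rangle=8w\,\pi(|\na(\phi\,G*\sigma)|^2)\,ds$. In the first term, $\Delta G=\eta_\delta*J_h-J_h$. The last term comes from the diagonal and is $O(wh^{-d})=O(1/n)$. To bound the others, introduce
\[
\Gamma_1(z)=(|z|+h)^{-d_0}1_{\{|z|\le3\delta\}},\qquad\Gamma_2(z)=(|z|+h)^{1-d}1_{\{|z|\le3\delta\}} .
\]
Eventually $G$ is supported in $B_{2\delta}$, with $|G|+|z||\na G|\le C_J\Gamma_1$ and $|G|+|\na G|\le C_J\Gamma_2$. Working cell by cell with Lemma~\ref{l:pressure}, we may replace $\nu$ by $C\hat\rho$, $\pi$ by $C\hat\rho^m$ and $\phi$ by $C\tilde\phi$. The second and third terms are thus bounded by $C_JE_1$ and the fourth by $C_JE_2$, where
\[
E_1=\int\tilde\phi^a\hat\rho\;\Gamma_1*(\tilde\phi^a\hat\rho),\qquad E_2=\int\tilde\phi^a\hat\rho^m\;\Gamma_2*(\tilde\phi\hat\rho).
\]
Moreover $|\na(\phi\,G*\sigma)|\le C_Jh^{1-d}$, so $n\langle M\rangle\le C_J\int E_2\,ds$.

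H\"older's inequality and the bound on $\int\hat\rho$ give
\[
\|\tilde\phi^a\hat\rho\|_{\frac2{2-am}}\le CI^{a/2},\qquad\|\tilde\phi\hat\rho\|_{\frac2{2-m}}\le CI^{1/2},\qquad\|\tilde\phi^a\hat\rho^m\|_{\frac{1+m}m}\le CI^{\frac m{1+m}} .
\]
Define $q_1,q_2$ by $1/q_1=am$ and $1/q_2=1-\frac{m(1-m)}{2(1+m)}$. By Young's convolution inequality,
\[
E_1\le C\|\Gamma_1\|_{q_1}I^a,\qquad E_2\le C\|\Gamma_2\|_{q_2}I^{\frac12+\frac m{1+m}} .
\]
We have $d/q_1>d_0$, and $d/q_2>d-1$ because $d(1-m)<2$. Hence $E_1+E_2\le C\delta^\kappa(1+I)$ for some $\kappa>0$. Since $\mathcal Q$ vanishes at both ends of the time interval that carries $\phi$, \eqref{pass} yields
\begin{equation}\label{two}
\Big|\int\pi(\phi\,J_h*\sigma)\,ds-\int\pi(\phi\,\eta_\delta*J_h*\sigma)\,ds\Big|\le\big(C_J\delta^\kappa+o(1)\big)\int(1+I)\,ds .
\end{equation}
The second integral is bounded for fixed $\delta$. Taking $J=K$ and $\delta$ small, \eqref{lower} and \eqref{two} show that $\int I\,ds$ is bounded. Therefore $\hat\rho$ is bounded in $L^{1+m}_{\rm loc}(\mathcal O)$. It follows that $v\in L^{1+m}_{\rm loc}$, that $\bar\pi\in L^{1+1/m}_{\rm loc}$, and that $\rho\rightharpoonup v$ in $L^{1+m}_{\rm loc}$.

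From now on, moving $\phi$ across a convolution at scale $h$ costs $O(h)$ in each of our integrals. Passing to the limit in \eqref{two}, and then letting $\delta\to0$, we get for every $J$ in the list
\begin{equation}\label{corr}
\lim\int\pi\big(\phi^2J_h*\nu\big)\,ds=X:=\iint\phi^2\,v\,\bar\pi .
\end{equation}

\emph{Step 3: identification of the pressure.}
We compare \eqref{corr} at the scales $h$ and $\eps h$. Set
\[
f=\eta_{\eps h}*\nu,\qquad P=\eta_{\eps h}*\pi,\qquad r=\rho+\eps\,(1+\|\na K\|_\infty\hat\rho).
\]
In this step the constants $C$ do not depend on $\eps$. If $|x-x'|\le\eps h$, then
\begin{equation}\label{r}
\rho(x')\le r(x)\le\rho(x')+C\eps(1+\hat\rho(x)).
\end{equation}
This has three consequences.
\begin{itemize}
\item We have $fr^{m-1}\le P$. By \eqref{corr} with $J=\eta_\eps*\eta_\eps$, we get $\limsup\iint\phi^2f^2r^{m-1}\le X$.
\item We have $fr^m\ge\eta_{\eps h}*(\rho\pi)$. By \eqref{corr} with $J=K$, we get $\liminf\iint\phi^2fr^m\ge X$.
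\item We have $r\le K_h*f+C\eps(1+\hat\rho)$ and $r\le C(1+\hat\rho)$. By Jensen's inequality, $r^{1+m}\le K_h*(f^{1+m})+C\eps(1+\hat\rho)^{1+m}$. Hence $\limsup\iint\phi^2(r^{1+m}-f^{1+m})\le C\eps$.
\end{itemize}
The inequality $f^{1+m}\le mf^2r^{m-1}+(1-m)fr^m$ between geometric and arithmetic means can be rewritten as
\[
(f-r)^2r^{m-1}\le(1+m)(f^2r^{m-1}-fr^m)+r^{1+m}-f^{1+m}.
\]
Consequently
\begin{equation}\label{close}
\limsup\iint\phi^2(f-r)^2r^{m-1}\le C\eps .
\end{equation}
The triangle inequality in $L^2(\phi^2r^{m-1})$ gives $\limsup\iint\phi^2r^{1+m}\le(\sqrt X+\sqrt{C\eps})^2$. Since $\rho\le r$ and $\rho\rightharpoonup v$, letting $\eps\to0$ gives
\begin{equation}\label{half}
\iint\phi^2v^{1+m}\le\iint\phi^2v\,\bar\pi .
\end{equation}

We finally show that $\bar\pi\le v^m$. For $0<t\le r$ one has $t^{m-1}-r^{m-1}\le(r-t)^m/t$. By \eqref{r}, therefore,
\[
P\le fr^{m-1}+C\eps^m(1+\hat\rho)^m\,\eta_{\eps h}*\lambda
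\le\rho^m+|f-r|\,r^{m-1}+C\eps^m(1+\hat\rho)^m(1+\eta_{\eps h}*\lambda).
\]
The last term has integral $O(\eps^m)$, as one sees by summing over cells and using $\lambda(Q)\le Ch^d$. Since $r\ge\eps$, \eqref{close} and the Cauchy-Schwarz inequality give $\limsup\iint\phi^2|f-r|r^{m-1}\le C\eps^{m/2}$. Now $P\rightharpoonup\bar\pi$, and by concavity any weak limit of $\rho^m$ is at most $v^m$. Letting $\eps\to0$, we get $0\le\bar\pi\le v^m$ on $\{\phi>0\}$. Together with \eqref{half}, this proves $\bar\pi=v^m$.
\end{proof}

\subsection{Proof of Theorem \ref{t:harnack}}

Extend $v$ by $+\infty$ on $\Sigma$. Proposition~\ref{p:limit} says nothing about the behavior of $v$ near $\Sigma$. This information comes from the finer scales.

\begin{lem}[Infinite masses radiate]\label{l:radiate}
In Proposition~\ref{p:limit}, suppose that {\rm(H$_{j'}$)} holds, with fixed constants $\Theta\ge2^d$ and $\theta\in(0,1]$, for all admissible $j'$ larger than the index $j$ of the frame. Then for each $T$ there is $D_T>0$ such that
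\begin{equation}\label{radiate}
v(s,x)\ge c(\theta)\dist(x,\Sigma_s)^{-2p}\quad\text{a.e.\ on }\{|s|\le T,\ \dist(x,\Sigma_s)\le D_T\}.
\end{equation}
In particular, $v$ is a supersolution on $\R\times\R^d$. In the identity frame one can take $D_S=1/2$.
\end{lem}

\begin{proof}
Let $|s_1|\le T$ and $D=\dist(x_1,\Sigma_{s_1})\in(0,D_T]$. Let $\bar x$ be the trajectory of the limit drift through $(s_1,x_1)$. Choose $\ell=2^{-i}$ with $3\ell\le e^{-2\Lambda}D<6\ell$. As $\Sigma$ is transported by the flow,
\[
3\ell\le\dist(\bar x(s),\Sigma_s)\le L\ell\qquad\text{for }|s-s_1|\le2 .
\]
These times are covered by (H$_{j+i}$) if $i\ge T+3$, which holds when $D_T$ is small. In the identity frame with $T=S$, it is enough that $i\ge2$, and this holds when $D\le1/2$.

At a point of $\Sigma_s$, the premise of (H$_{j+i}$) eventually holds. In particular $j+i$ is admissible. Thus $\ell^{2p-d}\nu_s(B_\ell(\bar x(s)))\ge\theta$ eventually, and the same bound holds for $v$ at a.e.\ time. The function $\ell^{2p}v(s_1+s,\bar x(s_1+s)+\ell x)$ is a regular solution in $(-2,2)\times B_2$, for a drift satisfying \eqref{drift}. Lemma~\ref{l:wh} gives $v\ge c_*(1,\theta)\ell^{-2p}$ near $(s_1,x_1)$, which proves \eqref{radiate}.

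It follows that all the terms of \eqref{kato} and \eqref{entropy} vanish near $\Sigma$. These inequalities therefore hold everywhere.
\end{proof}

We now prove that, on a good realization, (H$_j$) eventually holds for all admissible $j$. Applied to subsequences, this implies the theorem.

Suppose that it fails infinitely often. For each failing system, take the \emph{largest} admissible $j$ for which (H$_j$) fails, say at $(s,x,x')$. Let $s_0$ be an integer nearest to $s$. Let $x_0$ be a point of $2^{-j}\ZZ^d$ nearest to the position, at time $s_0$, of the gradient trajectory through $(s,x)$. By periodicity we may assume $x_0\in[0,1)^d$. The frame $(j,s_0,x_0)$ is admissible. In its coordinates,
\begin{equation}\label{violation}
|s|\le1,\qquad|x|\le e^\Lambda\sqrt d,\qquad|x-x'|\le L,\qquad\nu_s(B_1(x))\ge\Theta,\qquad\nu_s(B_1(x'))<\theta .
\end{equation}
Apply \eqref{hp}, with $T=2$, to a fixed finite family of bumps covering a large ball. We find $R_1\ge e^\Lambda\sqrt d$ and $c,C>0$, depending only on $U,K,m$, such that $\nu_t(B_{R_1})\ge c\,\Theta-C$ for $|t|\le2$. We can now fix the constants:
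\[
\Theta=\max\{2^d,(C+1)/c\},\qquad R=R_1+L+1,\qquad\theta=\min\{1,\tfrac12c_*(R,1)|B_{1/2}|\}.
\]

Pass to a local limit, with $(s,x')\to(s_\infty,x_\infty)$. Since $j$ is maximal, Lemma~\ref{l:radiate} applies and $v$ is a supersolution on the whole space. For a.e.\ $|t|\le2$ we have $\int_{B_R}v(t)\ge1$. This follows from Proposition~\ref{p:limit}(ii) if $\Sigma_t$ misses $\overline B_{R_1}$. Otherwise the integral is infinite, by \eqref{radiate} and $2p>d$. Lemma~\ref{l:wh} now gives $v\ge c_*(R,1)$ on $(-3/2,2)\times B_R$. Note that this bound does not involve $\theta$.

If $\overline B_{1/2}(x_\infty)$ meets $\Sigma_{s_\infty}$, then $\nu_s(B_1(x'))\to\infty$. If it does not, the uniform convergence in Proposition~\ref{p:limit}(ii) gives $\liminf\nu_s(B_1(x'))\ge c_*(R,1)|B_{1/2}|\ge2\theta$. Both cases contradict \eqref{violation}.\qed

\section{Time-dependent swarms}

\subsection{Main convergence results}

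\begin{theorem}[Global optimization by a finite swarm]\label{t:conv}
Assume {\rm(A), (B)} and
\begin{equation}\label{div}
\sum_k\beta_k^{-m/(1-m)}=+\infty .
\end{equation}
Then, from any initial configuration, $\U[\mu_t]\to\min U$ in probability as $t\to\infty$. The convergence is almost sure if in addition $\beta_k^{m/(1-m)}/\log k\to\infty$.
\end{theorem}

\begin{theorem}[Three ways to freeze]\label{t:freeze}
Assume {\rm(A)}, and let $x_*$ be a non-degenerate local minimizer of $U$ which is not global. Suppose that one of the following conditions holds:
\begin{enumerate}[(i)]
\item the series \eqref{div} converges;
\item $\A_k/\log(k\beta_k)\to\infty$;
\item $\B_k/\log(k\beta_k)\to\infty$, and $h_{k+1}\ge h_k/2$ for large $k$.
\end{enumerate}
Fix any initial configuration and any neighborhood $V$ of $x_*$. With positive probability, $\mu_t(V)\ge1/2$ for all large $t$. In particular, $\U[\mu_t]$ does not converge to $\min U$ in probability.
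\end{theorem}

For power schedules, the two theorems give the following picture.

\begin{corollary}[Phase diagram]\label{c:phase}
Let $\beta_k=k^{e_1}$, $h_k=\beta_k^{-e_2}$ and $N_k=\lceil\beta_k^{e_3}\rceil$, with $e_1>0$ and $e_2,e_3\ge0$. If
\[
e_1\le\frac{1-m}m,\qquad\big(2-d(1-m)\big)\,e_2>1,\qquad e_3>d\,e_2+\frac1{1-m},
\]
then $\U[\mu_t]\to\min U$ almost surely. If one of these inequalities is strictly reversed, convergence fails for every $U$ having a non-degenerate local minimizer which is not global.
\end{corollary}

\begin{remark}[Critical windows]
The theorems leave open the windows where $\A_k$ or $\B_k$ lies between a constant and a multiple of $\log(k\beta_k)$. These windows contain classical simulated annealing, which is the case $N=1$ with $h$ fixed. There the answer depends on the depths of the wells \cite{hajek,hks}.
\end{remark}

\subsection{Proof of Theorem \ref{t:conv}}

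Fix $\eps_0\in(0,\max U-\min U)$. By Sard's theorem and compactness, there is an interval $[a_1,a_2]$ of regular values of $U$ with $\min U<a_1<a_2<\min U+\eps_0$. Let $\chi$ increase from $0$ to $1$, with $\chi'(t)$ proportional to $[(t-a_1)(a_2-t)]_+^q$. Set
\[
F=\chi(U),\qquad g=\chi'(U).
\]
Since $\U[\mu]-\min U\le\eps_0+C\mu(F)$, it suffices to show that $\mu_t(F)\to0$. Constants now depend on $F$.

We have $|\Delta F|+|\na F|^2\le Cg^m$ and $\na U\cdot\na F\ge cg$. By Lemma~\ref{l:pressure}, the drift of $\nu_s(F)$ satisfies
\begin{equation}\label{D}
\D_s:=\pi_s(\Delta F)-\nu_s(\na U\cdot\na F)\le C\nu_s(g)^m-c\,\nu_s(g)\le C_0-c'\nu_s(g).
\end{equation}

\paragraph{The flux through a band of regular values}
The next result says that this drift is negative on average, as long as some mass remains to be moved.

\begin{pro}[Downward flux]\label{p:flux}
There are $S,c_1>0$ such that, for every cold sequence,
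\[
\PP\Big(\nu_0(F)\ge\beta\ \text{ and }\ \frac1{2S}\int_{-S}^S\D_s\,ds>-c_1\Big)\to0 .
\]
\end{pro}

\begin{proof}
We take $c_1\le1$, and no constant below depends on $S$ or $c_1$. If the statement fails, the event occurs infinitely often on some good realization of a subsequence. Take a local limit along these indices in the identity frame. The limit is periodic, and we view it on $\TT^d$. By the proof of Theorem~\ref{t:harnack} and Lemma~\ref{l:radiate}, the bound \eqref{radiate} holds for $|s|\le S$ at distances up to $1/2$.

By \eqref{D}, $\int_{-S}^S\nu_s(g)\,ds\le CS$. Hence $\Sigma_s$ misses $\{a_1<U<a_2\}$ for $|s|<S$. It also misses the closed band, because the gradient flow crosses the levels $a_1$ and $a_2$ transversally. Furthermore $\int_{-S}^S\int gv\le CS$.

As $\nu_0(F)\to\infty$, the set $\Sigma_0$ contains a point of $\{U\ge a_1\}$. The trajectory $\bar x$ of this point stays in $\{U>a_2\}$ for $|s|<S$. Introduce the chemical potential
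\[
\xi=U-mp\,v^{m-1}\le U .
\]
By \eqref{radiate}, $\xi\ge a_2-C|x-\bar x(s)|$ near $\bar x(s)$. So $\chi(\xi)\ge1/2$ on a ball of fixed radius, while $\chi(\xi)=0$ on $\{U\le a_1\}$. By the Poincar\'e inequality,
\begin{equation}\label{gap}
\int|\na\chi(\xi)|^2\,dx\ge c\qquad\text{for a.e.\ }|s|<S .
\end{equation}

This quantity is dissipated by the entropy
\[
H(x,v)=\int_0^v\big[\chi(U(x)-mp\,t^{m-1})-\chi(U(x))\big]\,dt .
\]
Indeed, set $\mathbf j=\na v^m+v\na U=v\na\xi$. For a classical positive solution, $\pa_sH=(\chi(\xi)-F)\dive\mathbf j$, and $\na\chi(\xi)\cdot\mathbf j=v\chi'(\xi)|\na\xi|^2$. Where $\chi'(\xi)>0$ we have $mp\,v^{m-1}\le\max U-\min U$, so $v\ge c$. Therefore
\begin{equation}\label{H}
\pa_sH+c\,|\na\chi(\xi)|^2\le\dive\big((\chi(\xi)-F)\,\mathbf j\big)+\na F\cdot\mathbf j .
\end{equation}
This inequality passes to regular solutions. Along the approximation, $H$ converges in $L^1$, $\chi(\xi)$ converges boundedly a.e., and $\mathbf j$ is the sum of a term converging weakly in $L^2$ and a term converging in $L^1$. Near a point of $\Sigma$ with $|s|<S$, the function $v$ is uniformly large and $U$ stays away from $[a_1,a_2]$. There $\chi(\xi)=F$ is constant and $H$ does not depend on $s$, so all the terms vanish. Hence \eqref{H} holds on $(-S,S)\times\TT^d$.

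Since $(\chi')^{1/q}$ is Lipschitz, we have $0\le\chi(U)-\chi(U-t)\le C(g+\min(1,t^q))$ for $t\ge0$. As $q(1-m)>1$, this gives $|H|\le C(1+gv)$. So $\int_{-S}^S\int|H|\le CS$.

Take $\vartheta\in C_c^\infty(-S,S)$ with values in $[0,1]$, equal to $1$ for $|s|\le(1-\eps)S$, and with $|\vartheta'|\le2/(\eps S)$. By Proposition~\ref{p:limit}, \eqref{H} and \eqref{gap}, there is $c_2>0$ such that
\[
\lim\int\vartheta\,\D_s\,ds=-\iint\vartheta\,\na F\cdot\mathbf j\le\iint\vartheta'H-c\iint\vartheta|\na\chi(\xi)|^2\le\frac C\eps-2c_2(1-\eps)S .
\]
Using $\D\le C_0$ for the remaining part of the integral, we find
\[
-c_1\le\eps C_0+\frac C{2\eps S}-c_2(1-\eps).
\]
This is false for $c_1=\min(1,c_2/2)$ if we choose $\eps$ small and then $S$ large.
\end{proof}

\paragraph{The gain over one stage}
Set $\gamma=\beta/\M=m^{-p}\beta^{-m/(1-m)}$.

\begin{pro}[One stage]\label{p:stage}
There are $c_3,C_3>0$ such that the system \eqref{swarm} with constant parameters satisfies
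\[
\mu_1(F)\le\max\{\mu_0(F)-c_3\gamma,\ C_3\gamma\}+\gamma\,\Xi,
\]
where $\Xi\ge0$ and $\EE e^{\Xi}\to1$ as $(1/\beta,\A,\B)\to0$, uniformly in the initial configuration. When $(1/\beta,\A,\B)$ is small enough, we also have, for all $\eps>0$,
\begin{equation}\label{within}
\PP\Big(\sup_{t\le1}\mu_t(F)>\mu_0(F)+C_3\gamma+\eps\Big)\le e^{-\eps/\gamma}.
\end{equation}
\end{pro}

\begin{proof}
In natural units the stage has length $\beta$. Set $Y_s=\nu_s(F)$, $C_1=C_0+1$ and $\mathcal E=C_1-\D\ge1+c'\nu(g)$. By \eqref{ito} and Lemma~\ref{l:pressure},
\[
Y_s=Y_0+C_1s-\int_0^s\mathcal E+M_s,\qquad d\langle M\rangle\le Cw\,\mathcal E\,ds .
\]
Since $w=h^d/n\to0$, the process $\exp(Y_s-C_1s)$ is eventually a supermartingale. Take $C_3=C_1+2$. The maximal inequality gives \eqref{within}, because $\M\ge1/\gamma$. By optional stopping, the event that $Y_s\le\beta$ for some $s\le\beta$ and yet $Y_\beta>C_3\beta$ has probability at most $e^{-\beta}$.

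Now consider the event that $Y_s>\beta$ on $[0,\beta]$. Proposition~\ref{p:flux} applies with any $s\in[\sqrt\beta,\beta-S]$ as the time origin, and it does so uniformly, since the cold sequence is arbitrary. By Fubini's theorem, the set of those $s$ at which its event occurs has measure $o(\beta)$ in probability. At the other times $s$, the average of $\mathcal E$ over $[s-S,s+S]$ is at least $C_1+c_1$. As $\mathcal E\ge0$, we get $\int_0^\beta\mathcal E\ge(C_1+c_1-o(1))\beta$. By \eqref{expo}, $M_\beta\le1+\sqrt w\int_0^\beta\mathcal E$ with probability tending to one. So, outside an event of vanishing probability, $Y_\beta\le Y_0-c_3\beta$ with $c_3=c_1/2$.

Divide by $\M$, and let $\Xi$ be the smallest nonnegative number for which the stated inequality holds. We have shown that $\PP(\Xi>0)\to0$. Moreover $\Xi\le c_3+C_1+(Y_\beta-Y_0-C_1\beta)_+/\beta$, so $\EE e^{2\Xi}$ is bounded, by the supermartingale property. The Cauchy-Schwarz inequality gives $\EE e^\Xi\to1$.
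\end{proof}

\paragraph{Summing over the stages}
Let $Z_k=\mu_k(F)$, and let $\omega_k$ be the change of $\mu(F)$ caused by the duplications at time $k+1$. Adding the $N$-th particle changes $\mu(F)$ by a conditionally centered amount, bounded by $1/N$. So $\sum_k\omega_k$ is a martingale bounded in $L^2$, and it converges almost surely. Proposition~\ref{p:stage} gives
\[
Z_{k+1}\le\max\{Z_k-c_3\gamma_k,\ C_3\gamma_k\}+\gamma_k\Xi_k+\omega_k,\qquad\EE[e^{\Xi_k}\mid\mathcal F_k]\le e^{\delta_k},
\]
where $\mathcal F_k$ is the past up to time $k$ and the $\delta_k$ are deterministic and tend to $0$. Set $\bar\gamma_j=\sup_{k\ge j}\gamma_k$, which tends to $0$. For $j<l$, consider the last index in $[j,l)$, if any, at which the maximum equals $C_3\gamma_k$. This shows that
\begin{equation}\label{unroll}
Z_l\le\max\Big\{1-c_3\sum_{k=j}^{l-1}\gamma_k,\ C_3\bar\gamma_j\Big\}+\sum_{k=j}^{l-1}\gamma_k\Xi_k+\max_{j\le i<l}\sum_{k=i}^{l-1}\omega_k .
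\end{equation}
Let $j=j(l)$ be the largest index with $c_3\sum_{k=j}^{l-1}\gamma_k\ge1$. By \eqref{div}, it exists for large $l$ and tends to infinity, and eventually $c_3\sum_{k=j}^{l-1}\gamma_k\le2$. The first and last terms of \eqref{unroll} then tend to zero almost surely.

The middle term is at most $R_j=\sum\gamma_k\Xi_k$, where the sum runs over the longest block of indices starting at $j$ with $c_3\sum\gamma_k\le2$. By Jensen's inequality and successive conditioning,
\[
\EE e^{R_j/\bar\gamma_j}\le\exp\Big(\frac{2\sup_{k\ge j}\delta_k}{c_3\bar\gamma_j}\Big).
\]
So for each $\eps>0$ and all large $j$, $\PP(R_j>\eps)\le e^{-\eps/(2\bar\gamma_j)}$. Together with \eqref{within}, this proves that $\mu_t(F)\to0$ in probability. If $\gamma_k\log k\to0$, both bounds are summable, and the convergence is almost sure by the Borel-Cantelli lemma.\qed

\begin{remark}[Variants]
(a) (Other birth rules) If $1-N_k/N_{k+1}=o(\gamma_k)$, the new particles may be placed anywhere, since their effect can be absorbed in $\Xi_k$. This covers births at independent positions, also suggested in \cite{bmv}, for the convergent schedules of Corollary~\ref{c:phase} with $e_1<(1-m)/m$.

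(b) (A swarm of fixed size) Take expectations in \eqref{unroll} with constant parameters. For each $\eps>0$, we obtain a constant $C$ such that $\EE\,\U[\mu_t]\le\min U+\eps$ for all $t\ge C\beta^{m/(1-m)}$ and all initial configurations, provided $1/\beta$, $\A$ and $\B$ are small enough.
\end{remark}

\subsection{Proof of Theorem \ref{t:freeze}}

Here $m\in(0,1)$ is arbitrary. Choose $r_0\in(0,1/4)$ and $\kappa>0$ such that $\overline B_{2r_0}(x_*)\subset V$ and $\na U(x)\cdot(x-x_*)\ge\kappa|x-x_*|^2$ on this ball. In particular $U\ge U(x_*)>\min U$ there. By ellipticity, at any integer time $k_0\ge2$, all the particles lie in any prescribed ball with positive probability. We may therefore start from such a configuration, with $k_0$ large.

\paragraph{Cooling too fast}
Let $F=\chi(|x-x_*|)$, where $\chi$ increases from $0$ to $1$ and $\chi'(t)$ is proportional to $[(t-r_0)(2r_0-t)]_+^{q}$, with $q(1-m)\ge2$. The computation \eqref{D} applies with $g=\chi'(|x-x_*|)$. It gives $\D\le C_0$, whatever $N$ and $h$. Duplication preserves the conditional mean of $\mu(F)$. Under (i), the process
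\[
\mu_t(F)+C_0\int_t^\infty\gamma_{\lfloor t'\rfloor}\,dt'
\]
is thus a nonnegative supermartingale. If all the particles are in $B_{r_0}(x_*)$ at time $k_0$, then $\mu_t(F)$ ever reaches $1/2$ with probability at most $2C_0\sum_{k\ge k_0}\gamma_k$. This is less than $1$ for large $k_0$.

\paragraph{Too few particles, or too wide a kernel}
In case (ii), set $r_k=r_0$. In case (iii), set $r_k=\min(r_0,c_0/4)\,h_k$. In both cases $r_{k+1}\ge r_k/2$ for large $k$. Start with all the particles in $B_{r_{k_0}}(x_*)$.

Declare a particle \emph{lost} during stage $k$ if it leaves $B_{2r_k}(x_*)$, or if it ends the stage outside $B_{r_k/2}(x_*)$. Lost particles stay lost, and so are their copies. Let $\tau$ be the first time at which more than half of the particles are lost.

Before $\tau$, the diffusivity $\rho^{m-1}$ of a particle which is not lost is bounded by a constant $T_k$. In case (ii), $\rho\ge K(0)/n$ at every particle, so we can take $T_k=C/\A_k$. In case (iii), at least half of the swarm lies within distance $c_0h_k$ of the particle. Hence $\rho\ge K(0)\M/(4h_k^d)$, and we can take $T_k=Ch_k^2/\B_k$. In both cases,
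\begin{equation}\label{cold}
\frac{r_k^2}{T_k\log(k\beta_k)}\to\infty .
\end{equation}

Follow such a particle during stage $k$, in the time $s\in[0,\beta_k]$. Set
\[
z_s=|X_s-x_*|^2,\qquad l=\frac\kappa{4T_k},\qquad l_s=l\min\big(1,e^{\kappa s/2}/8\big).
\]
For large $k$ we have $l_{\beta_k}=l$. Until the particle is lost or $\tau$ occurs, the drift of $\exp(l_sz_s)$ is at most
\[
e^{l_sz_s}\big(l_s'z_s-2\kappa l_sz_s+2dT_kl_s+4T_kl_s^2z_s\big)\le\frac\kappa2\,e^{l_sz_s}(d-l_sz_s)\le C .
\]
This process starts below $e^{lr_k^2/8}$, and it is at least $e^{lr_k^2/4}$ when the particle is lost. So the particle is lost during stage $k$, no later than $\tau$, with conditional probability at most $\eps_k=C\beta_ke^{-lr_k^2/8}$. By \eqref{cold}, $\sum\eps_k<\infty$.

Duplication preserves the conditional mean of the fraction of lost particles. This fraction, stopped at $\tau$, therefore has expectation at most $\sum_{k\ge k_0}\eps_k$. Hence $\PP(\tau<\infty)\le2\sum_{k\ge k_0}\eps_k$, which is less than $1$ for large $k_0$. On the event $\{\tau=\infty\}$, we have $\mu_t(V)\ge1/2$ for all $t\ge k_0$.\qed

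\end{document}
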